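# Uncertainty Sampling is Nearly Minimax Optimal under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling labels points near the current decision boundary and refits a convex loss on all labels collected so far. Mussmann and Liang showed that it descends a smoothed zero-one loss, which leaves open whether it reaches a good classifier and how many labels it needs. We prove that the unmodified algorithm attains minimax rates of noisy active learning, up to logarithmic factors. For halfspaces under log-concave inputs, logistic refits converge to the Bayes classifier even when logistic regression on infinitely many random labels does not, and the rate is optimal when the noise exponent is at least two. With a different convex loss, the same algorithm is optimal for every exponent and needs only $d\,\mathrm{polylog}(d/\epsilon)$ labels under bounded noise. With a kernel, logistic refits attain the minimax active rate for smooth decision boundaries.

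## 1 Introduction

The active learning algorithms that are known to be optimal under noise rely on version spaces, confidence sets, or schedules of shrinking bands and step sizes. Practitioners mostly use uncertainty sampling (Lewis and Gale, 1994), which has none of these and never corrects its sampling bias. It sometimes beats training on the entire dataset (Schohn and Cohn, 2000), and it sometimes converges to a poor classifier (Dasgupta and Hsu, 2008).

Mussmann and Liang (2018) explained both behaviors by showing that the refits act as preconditioned stochastic gradient steps on a smoothed zero-one loss. Their guarantee is convergence to a stationary point. It does not say how good that point is, or whether any labels are saved.

In this paper, we answer both questions in standard noise models. The table gives the excess zero-one loss after $n$ labels, omitting logarithmic factors. The exponent $\kappa$ means that the mean label grows like the distance to the Bayes boundary raised to the power $\kappa-1$. The labels need not follow a logistic model.

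| Setting | Loss | Uncertainty sampling | Active lower bound | Passive lower bound |
|---|---|---|---|---|
| Halfspaces, $\kappa\ge2$ | logistic | $(d/n)^{\frac{\kappa}{2\kappa-2}}$ | same | $(d/n)^{\frac{\kappa}{2\kappa-1}}$ |
| Halfspaces, $1<\kappa<2$ | logistic | $d/n$ | $(d/n)^{\frac{\kappa}{2\kappa-2}}$ | $(d/n)^{\frac{\kappa}{2\kappa-1}}$ |
| Halfspaces, $\kappa>1$ | multiscale | $(d/n)^{\frac{\kappa}{2\kappa-2}}$ | same | $(d/n)^{\frac{\kappa}{2\kappa-1}}$ |
| Smoothness $s$, dimension $k$ | kernel logistic | $n^{-\frac{2s-1}{2s+k-2}}$ | same | $n^{-\frac{2s-1}{2s+k-1}}$ |

The *multiscale loss* is a convex surrogate introduced in Section 3.4. It also gives exponential label savings under bounded noise, and a constant-factor approximation of the best zero-one loss under adversarial noise. In every result, the loss, regularization and query threshold stay fixed during the run, and every label is kept with equal weight.

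The proofs share one observation. The model scores each queried point near zero, so on that point it predicts about as well as a coin flip. If refitting gains little, then *no* classifier does much better than a coin flip on the labeled set. The Bayes classifier does better on points far from its own boundary, so the queries must approach that boundary.

## 2 Setup

Let $(x,y)\sim p^*$ with $y\in\{-1,1\}$. The score of $x$ is $\theta\cdot\phi(x)$, and the zero-one loss is $Z(\theta)=\mathbb P[y\,\theta\cdot\phi(x)\le0]$. Except in the kernel results, $\phi(x)=x\in\mathbb R^d$ with $d\ge2$. For a differentiable convex loss $\psi$ and labeled points $(x_i,y_i)$, define
$$L_t(\theta)=\sum_{i\le t}\psi(y_i\,\theta\cdot\phi(x_i))+\lambda\|\theta\|^2,\qquad \theta_t=\arg\min_\theta L_t(\theta).$$
The logistic loss $\psi(z)=\log(1+e^{-z})$ has $|\psi'|\le1$ and an even second derivative. It satisfies
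$$-\frac z2\le\psi(z)-\psi(0)\le-\frac z2+\frac{z^2}8,\qquad \psi''(z)\ge\frac1{10}\ \text{ for }|z|\le2.\tag{1}$$

**Passive learning: random sampling.** A passive learner receives $n$ independent draws from $p^*$ and may process them in any way.

**Active learning: uncertainty sampling.** We study the streaming algorithm of Mussmann and Liang (2018) with a hard threshold.

> **Algorithm 1: Uncertainty Sampling**
>
> **Input:** loss $\psi$, regularization $\lambda$, budget $n$, seed size $n_0$, threshold $r$.
>
> 1. Label the first $n_0$ points of the stream and compute $\theta_{n_0}$.
> 2. For $t=n_0+1,\dots,n$: let $x_t$ be the next point with $|\theta_{t-1}\cdot\phi(x_t)|\le r$, query $y_t$, and compute $\theta_t$.

If the acceptance region has probability zero, all later iterates equal the current one.

We write $c,C$ for positive constants that may change between occurrences, and $a\lesssim b$ for $a\le Cb$. For halfspaces they depend only on the noise parameters, never on $d$ or $n$.

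## 3 Theory

Section 3.1 tracks the training loss as points are added, and Section 3.2 shows that the labeled set is nearly unlearnable. We then derive rates for the logistic loss (Section 3.3), the multiscale loss (Section 3.4) and kernels (Section 3.5). Section 3.6 gives lower bounds. Proofs not given here are in the Appendix.

### 3.1 Incremental Changes in the Training Loss

We write $x$ for $\phi(x)$ in this subsection. For a comparator $u$, define its *gap* and its *edge* by
$$\Phi_t(u)=L_t(u)-L_t(\theta_t),\qquad G_t(u)=\sum_{i\le t}\big[\psi(0)-\psi(y_i\,u\cdot x_i)\big].$$
Let $R_t=\Phi_t(0)$ be the advantage of the fit over the zero score. Let $\Delta_t=L_t(\theta_{t-1})-L_t(\theta_t)$ be the gain from one refit.

**Lemma 1.** *For every $u$ and $t>n_0$,*
$$\Phi_t(u)\le\Phi_{t-1}(u)+\psi(y_t\,u\cdot x_t)-\psi(0)+|\psi'(0)|\,r+\Delta_t.\tag{2}$$
*For every $u$ and $t\ge n_0$,*
$$\lambda\|\theta_t\|^2\le R_t,\qquad G_t(u)\le R_t+\lambda\|u\|^2,\qquad 2\lambda\,u\cdot\theta_t\ge G_t(u)-R_t.\tag{3}$$

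*Proof.* By definition,
$$\Phi_t(u)-\Phi_{t-1}(u)=\psi(y_tu\cdot x_t)-\psi(y_t\theta_{t-1}\cdot x_t)+\Delta_t.$$
Convexity and the query rule give $\psi(y_t\theta_{t-1}\cdot x_t)\ge\psi(0)-|\psi'(0)|r$, which proves (2). Strong convexity gives
$$\lambda\|u-\theta_t\|^2\le\Phi_t(u)=R_t-G_t(u)+\lambda\|u\|^2,$$
which implies (3). ∎

### 3.2 The Labeled Set is Nearly Unlearnable

The next result is deterministic and allows arbitrary labels. The obstacle is that the logistic loss loses curvature at large scores. The proof uses $R_t$ itself to bound the number of such scores.

**Theorem 2.** *Run Algorithm 1 with the logistic loss and $r\le1$, and let*
$$\bar R=R_{n_0}+nr/2+5d\log(1+n).$$
*Suppose $\sum_{i\in B}x_ix_i^\top\preceq\lambda I$ for every set $B$ of at most $20\bar R$ labeled points. Then $R_t\le\bar R$ for $n_0\le t\le n$, and for every $u$,*
$$\Big(\sum_{i\le t}y_i\,u\cdot x_i\Big)^2\le2\bar R\,\Big(\sum_{i\le t}(u\cdot x_i)^2+8\lambda\|u\|^2\Big).\tag{4}$$

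*Proof.* Since $\nabla L_t(\theta_t)=0$, we may add $\nabla L_t(\theta_t)\cdot\theta_t$ to $R_t$. This gives
$$R_t=\lambda\|\theta_t\|^2+\sum_{i\le t}\int_0^{|\theta_t\cdot x_i|}z\psi''(z)\,dz\ \ge\ \frac1{20}\sum_{i\le t}\min\{(\theta_t\cdot x_i)^2,1\}.\tag{5}$$

Assume inductively that $R_{t-1}\le\bar R$. By (5) and $r\le1$, the set $B=\{i\le t:|\theta_{t-1}\cdot x_i|>1\}$ has at most $20\bar R$ elements.

The hypothesis applied to singletons gives $\|x_i\|^2\le\lambda$. Strong convexity gives $\|\theta_t-\theta_{t-1}\|\le\|x_t\|/(2\lambda)$. Hence no score moves by more than $1/2$ on the segment from $\theta_{t-1}$ to $\theta_t$. On that segment,
$$\nabla^2L_t\succeq2\lambda I+\frac1{10}\sum_{i\le t,\ i\notin B}x_ix_i^\top\succeq\frac{A_t}{10},\qquad A_t=\lambda I+\sum_{i\le t}x_ix_i^\top.$$
The gradient $\nabla L_t(\theta_{t-1})$ is $x_t$ times a scalar in $[-1,1]$. Therefore
$$\Delta_t\le5\,x_t^\top A_t^{-1}x_t=5\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le5\log\frac{\det A_t}{\det A_{t-1}}.$$
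Summing (2) with $u=0$ and using $\lambda I\preceq A_t\preceq(1+n)\lambda I$ gives $R_t\le\bar R$.

Finally, (1) and (3) show that for every real $\alpha$,
$$\frac\alpha2\sum_i y_iu\cdot x_i-\frac{\alpha^2}8\Big(\sum_i(u\cdot x_i)^2+8\lambda\|u\|^2\Big)\le\bar R.$$
Maximizing over $\alpha$ gives (4). ∎

### 3.3 Convergence with the Logistic Loss

To turn this into convergence, we need the queries to spread out along the current boundary.

**Assumption 3 (Log-Concave Inputs).** The input $x$ has a log-concave density with mean zero and identity covariance.

We also need the labels to favor some unit vector $\theta^*$. A *slab* is a set $S=\{x:|w\cdot x|\le\rho\}$ with unit normal $w$ and half-width $\rho\in(0,\infty]$. Let $\sigma(S)^2=\mathbb E[(\theta^*\cdot x)^2\mid S]$.

**Assumption 4 (Signal).** There are a nondecreasing $\omega:(0,\infty)\to[0,1]$ with $\beta=\omega(1)>0$ and a number $\rho_0\ge0$ such that every slab of half-width at least $\rho_0$ satisfies
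$$\mathbb E[y\,\theta^*\cdot x\mid S]\ge\sigma(S)\,\omega(\sigma(S)).$$

For the slab queried by $\theta$, the left side is a positive multiple of $-\theta^*\cdot\nabla Z_r(\theta)$, where $Z_r$ is the smoothed zero-one loss of Mussmann and Liang. The assumption thus says that $\theta^*$ is a descent direction.

We say that the noise has *exponent* $\kappa\ge1$ if
$$\mathbb E[y\mid x]\,\mathrm{sign}(\theta^*\cdot x)\gtrsim\min\{|\theta^*\cdot x|,1\}^{\kappa-1}.$$
The exponent is *exact* if also $|\mathbb E[y\mid x]|\lesssim|\theta^*\cdot x|^{\kappa-1}$. This is the geometric Tsybakov condition (Castro and Nowak, 2008; Zhang and Li, 2021). The case $\kappa=1$ is bounded (Massart) noise, and $\kappa=2$ includes logit and probit labels. Subject to these inequalities, the noise may vary arbitrarily with $x$.

**Proposition 5.** *Under Assumption 3:*

1. *Noise exponent $\kappa$ implies Assumption 4 with $\rho_0=0$ and $\omega(\sigma)=\beta\min\{\sigma,1\}^{\kappa-1}$, for a constant $\beta>0$.*
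2. *For arbitrary labels, $Z(\theta^*)\le\nu\le c$ implies Assumption 4 with $\rho_0=C\nu$ and $\omega\equiv c$.*
3. *We always have $Z(\theta)-Z(\theta^*)\lesssim\angle(\theta,\theta^*)$. With exact exponent $\kappa$, we have $Z(\theta)-Z(\theta^*)\lesssim\angle(\theta,\theta^*)^\kappa$.*

Write $\delta_t=\sin\angle(\theta_t,\theta^*)$, with $\delta_t=1$ if $\theta_t=0$.

**Theorem 6 (Logistic Refits).** *Let $D=d\log n$. Take $\lambda\ge Cd\log^3n$ with $\sqrt{\lambda D}\le n/4$, and set $n_0=\lceil\sqrt{\lambda D}\rceil$ and $r=D/n$. Suppose Assumptions 3 and 4 hold with $\omega(\sigma)=\beta\min\{\sigma,1\}^{\kappa-1}$ and $\rho_0\le c\sqrt{\lambda D}/n$. With the logistic loss, both statements below hold with probability at least $1-1/n$.*

1. *The iterates satisfy*
$$\frac1n\sum_{t=n_0}^{n-1}\delta_t^\kappa\lesssim\begin{cases}\sqrt{\lambda D}/n&1\le\kappa\le2,\\ (\lambda/n)^{\kappa/2}+(D/n)^{\frac\kappa{2\kappa-2}}&\kappa>2.\end{cases}$$
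2. *If $\kappa\le2$, or if $\lambda\ge Cn(D/n)^{1/(\kappa-1)}$, then $\theta_t\cdot\theta^*>0$ for all $t\ge n_0$, and $\angle(\theta_n,\theta^*)\lesssim\sqrt{\lambda/n}$.*

Together with Proposition 5, this gives the first two rows of the table. For example, with exact exponent $2$, the final fit has excess loss $O(d\log^3n/n)$.

For $\kappa>2$, the smallest $\lambda$ allowed in part 2 makes the final fit optimal. Part 1 shows that the choice $\lambda\asymp d\log^3n$ already locates the boundary at the optimal rate for all $\kappa\ge2$ simultaneously. That statement concerns a random iterate, and for $\kappa>2$ it holds up to sign.

### 3.4 Exponential Savings

In Theorem 6, nearly all labeled points have comparable curvature, so the steps shrink only polynomially. Exponential savings require steps that shrink with the current error. This can be built into the loss. Define the *multiscale loss*
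$$\psi(z)=-z+F(z),\qquad F(z)=\mu\Big[(\tau+|z|)\log\Big(1+\frac{|z|}\tau\Big)-|z|\Big].$$
It is convex, with $\psi'(0)=-1$ and $\psi''(z)=\mu/(\tau+|z|)$.

A point at distance $a\ge\tau$ from the boundary has curvature about $\mu/a$. The points collected at accuracy $a$ therefore set a step size proportional to $a$. Since $F'$ grows only logarithmically, old points cannot hold the boundary in the wrong place.

Given a resolution $\tau\in(0,1]$, a number $\Lambda\ge\log(n/\tau)$ and $K\ge1$, set
$$\mu=K\Lambda^2\sqrt{d/n},\qquad\lambda=K^2\Lambda^3\sqrt{dn},\qquad n_0=\lceil\lambda\rceil,\qquad r=\tau\lambda/n.\tag{6}$$

**Theorem 7 (Multiscale Refits).** *Suppose Assumptions 3 and 4 hold with $\rho_0\le cr$, and let $K\ge K_0(\beta)$. Let $\epsilon\in[\tau,1]$ satisfy*
$$n\ge\frac{K^6\Lambda^8\,d}{\omega(\epsilon)^2}.$$
*With the multiscale loss and parameters (6), with probability at least $1-e^{-\Lambda}$,*
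$$\angle(\theta_t,\theta^*)\lesssim K\Lambda^2\epsilon\qquad\text{for all }n/2\le t\le n.$$
*If $\omega\equiv\beta$ and $\epsilon=\tau$, then also $\frac1n\sum_{n/2\le t<n}\angle(\theta_t,\theta^*)\lesssim r$.*

The algorithm is told neither $\omega$ nor $\epsilon$. It keeps improving until it reaches resolution $\tau$ or the signal falls to roughly $\sqrt{d/n}$.

**Corollary 8.** *Under Assumption 3, uncertainty sampling has the following guarantees.*

1. *Fix $A>0$, and use the multiscale loss with $\tau=n^{-A}$, $\Lambda=\log(n/\tau)$ and $K=\log n$. For every exact exponent $\kappa\ge1+1/(2A)$, the final fit has excess loss $\tilde O((d/n)^{\kappa/(2\kappa-2)})$ with probability at least $1-1/n$, once $n$ exceeds a constant.*
2. *Under bounded noise, the multiscale loss and $O(d\log^8(d/\epsilon))$ labels give a final fit with excess loss at most $\epsilon$, with probability at least $1-\epsilon$.*
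3. *For arbitrary labels with $Z(\theta^*)\le\nu\le c$, a random iterate from the second half of the run has expected zero-one loss $O(\nu)$. The logistic loss needs $O((d/\nu)\log^2(d/\nu))$ labels. The multiscale loss needs $O(d\log^8(d/\nu))$ labels, provided $\nu\log(d/\nu)\le c$.*

*Proof.* Apply Proposition 5. For part 1, take $\epsilon=(K^3\Lambda^4\sqrt{d/n}/\beta)^{1/(\kappa-1)}\ge\tau$. The claim is trivial if this exceeds $1$.

For the other multiscale statements, take $K=K_0$ and $n=\lceil K^6\Lambda^8d/\beta^2\rceil$, and apply Theorem 7 at accuracy $\tau$. In part 2, use $\Lambda=C\log(d/\epsilon)$ and $\tau=c\epsilon/\Lambda^2$. In part 3, use $\Lambda=C\log(d/\nu)$ and choose $\tau$ so that $r=C\nu$.

For the logistic statement, use Theorem 6 with $\kappa=1$ and $\lambda=Cd\log^3n$. Choose $n$ so that $\sqrt{\lambda D}/n$ is a large constant multiple of $\nu$. ∎

### 3.5 Smooth Decision Boundaries

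We now allow curved and disconnected boundaries. Let $x$ lie in the $k$-dimensional torus, with $k\ge2$. Let $\phi$ be the feature map of a kernel whose norm $\|\cdot\|_{\mathcal H}$ is equivalent to the Sobolev norm of integer order $s>k/2+1$, such as a periodic Matérn kernel. Write $f_t(x)=\theta_t\cdot\phi(x)$.

**Assumption 9 (Smooth Boundary).** The density of $x$ lies between two positive constants. The log-odds of $y=1$ are $f^*=qg$, where:

- $g\in H^s$ takes both signs, and $|g|+\|\nabla g\|\ge c$;
- $q\in H^{s'}$ for some $s'\in(k/2+1,s]$, and $q\ge c$.

In the kernel results, constants depend on $k,s,s'$, the kernel, and the bounds and norms in this assumption. The log-odds need not lie in $\mathcal H$.

**Theorem 10 (Kernel Logistic Refits).** *Under Assumption 9, use the logistic loss with*
$$\lambda=n^{\frac{k-1}{2s+k-2}}\log^2n,\qquad n_0=\lceil M\lambda\rceil,\qquad r=1/n,$$
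*where $M$ is a sufficiently large constant. For large $n$ and $\tilde t$ uniform on $\{n_0,\dots,n-1\}$,*
$$\mathbb E\,Z(f_{\tilde t})-Z(f^*)\lesssim n^{-\frac{2s-1}{2s+k-2}}\log^2n.$$

The rate depends on the smoothness of $g$, which defines the boundary, even when the log-odds are rougher. The theorem also quantifies Mussmann and Liang's suggestion that larger seed sets may avoid bad local minima. Here a vanishing fraction of the budget suffices.

### 3.6 Lower Bounds

**Theorem 11.**

1. *Let $x$ be standard Gaussian, $\kappa>1$ and $N\ge n\ge d$. Consider all label distributions of exact exponent $\kappa$, with suitable constants depending on $\kappa$.*
   - *Every learner that inspects at most $N$ points and labels $n$ of them has worst-case expected excess loss $\gtrsim(d/n)^{\frac\kappa{2\kappa-2}}(\log N)^{-\kappa/2}$.*
   - *Every passive learner has worst-case expected excess loss $\gtrsim(d/n)^{\frac\kappa{2\kappa-1}}(\log n)^{-\kappa/2}$.*
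   - *For some distribution in the class, the population logistic minimizer has excess loss $\gtrsim1$.*
2. *Suppose the bounds in Assumption 9 admit uniform inputs, $q=1$, and an $H^s$ neighborhood of $g(x)=\sin(2\pi x_1)$. The worst-case expected excess loss is $\gtrsim n^{-\frac{2s-1}{2s+k-2}}$ for every active learner, and $\gtrsim n^{-\frac{2s-1}{2s+k-1}}$ for every passive learner.*

Our halfspace algorithms inspect $O(1/r)$ points per label on average, so $\log N\asymp\log n$ in the halfspace rows of the table. Uncertainty sampling is therefore polynomially faster than every passive learner in the minimax sense. It is also consistent on problems where logistic regression on the whole population is not.

## 4 Related Work and Discussion

Mussmann and Liang (2018) is the closest analysis of Algorithm 1. They prove stationarity for $Z_r$ at a fixed $r$, with $\lambda=\Omega(n^{2/3})$ and an assumption that the iterates remain bounded. Raj and Bach (2022) and Liu and Li (2023) study versions that take gradient steps in place of refits. Raj and Bach name Tsybakov noise and more aggressive sampling as open directions. Tifrea et al. (2023) prove a failure when $n\ll d$, a regime that we do not cover.

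Selective sampling with least-squares refits has been analyzed when $\mathbb E[y\mid x]$ is linear (Dekel et al., 2012). In one dimension, Algorithm 1 resembles the design of Wu (1985), for which Ying and Wu (1997) obtain robustness to misspecification through truncation.

The halfspace rates themselves were previously attained by purpose-built algorithms descended from Balcan et al. (2007). Awasthi et al. (2017) treat adversarial noise. Zhang and Li (2021) treat bounded and geometric Tsybakov noise, using schedules that depend on the noise parameters. Castro and Nowak (2008) and Locatelli et al. (2018) obtain the analogous nonparametric rate through line searches, for boundaries that are graphs of Hölder functions. To our knowledge, none of these guarantees was known for uncertainty sampling with full refits.

Several ingredients come from earlier work:

- The determinant potential is that of online regression and the second-order perceptron (Azoury and Warmuth, 2001; Cesa-Bianchi et al., 2005). Inequality (4) has the form of the regret bound of van Erven and Koolen (2016).
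- Converting regret on boundary queries into angular error is due to Zhang et al. (2020) and Zhang and Li (2021). Proposition 5 is close to their calculations and to those of Diakonikolas et al. (2020a,b).
- The function $F$ resembles the hyperbolic entropy of Ghai et al. (2020), applied here to scores. Nearly linear losses for bounded noise appear in Diakonikolas et al. (2019).
- Lemma 13(1) is a crude martingale version of an estimate of Adamczak et al. (2010).
- Bounding a kernel determinant by projection follows Vakili et al. (2021). We adapt the projection to the Bayes boundary.

The results have limits. The halfspaces pass through the origin, and the geometric noise condition is stronger than the general Tsybakov condition. We have not shown that the logistic loss is optimal for $\kappa<2$. The logarithmic factors are not optimized, and we have not tested the multiscale loss experimentally. Some assumption on the inputs or the seed set is unavoidable, because uncertainty sampling can miss clusters. Under the assumptions made here, it needs no correction for its sampling bias to attain the optimal rates.

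## References

- Adamczak, Litvak, Pajor and Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *JAMS*, 2010.
- Awasthi, Balcan and Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- Azoury and Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Balcan, Broder and Zhang. Margin based active learning. *COLT*, 2007.
- Balcan and Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- Brenner and Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 2008.
- Castro and Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 2008.
- Cesa-Bianchi, Conconi and Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
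- Dasgupta and Hsu. Hierarchical sampling for active learning. *ICML*, 2008.
- Dekel, Gentile and Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 2012.
- Diakonikolas, Gouleakis and Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- Diakonikolas, Kontonis, Tzamos and Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020a.
- Diakonikolas, Kontonis, Tzamos and Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020b.
- van Erven and Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
- Ghai, Hazan and Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.
- Lewis and Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.
- Liu and Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.
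- Locatelli, Carpentier and Kpotufe. An adaptive strategy for active learning with smooth decision boundary. *ALT*, 2018.
- Lovász and Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Mussmann and Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.
- Raj and Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.
- Schohn and Cohn. Less is more: active learning with support vector machines. *ICML*, 2000.
- Tifrea, Clarysse and Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. *ICML*, 2023.
- Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Vakili, Khezeli and Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Wu. Efficient sequential designs with binary data. *JASA*, 1985.
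- Ying and Wu. An asymptotic theory of sequential designs based on maximum likelihood recursions. *Statistica Sinica*, 1997.
- Zhang and Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021.
- Zhang, Shen and Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.

## 5 Appendix

Section 5.1 collects facts about slabs. Sections 5.2 to 5.5 prove Theorems 6, 7, 10 and 11.

### 5.1 Slabs and Concentration

We use the following standard facts (Lovász and Vempala, 2007; Balcan and Long, 2013):

- Log-concavity is preserved by projection and by conditioning on a convex set.
- An isotropic log-concave density on $\mathbb R$ is at least $c$ on $[-c,c]$. One on $\mathbb R^2$ is at most $Ce^{-c\|z\|}$.
- A real log-concave variable $Y$ satisfies $\mathbb E\exp(|Y|/(C\|Y\|_{L^2}))\le2$.

**Lemma 12.** *Let $S$ be a slab with normal $w$ and half-width $\rho$. Let $v$ be a unit vector and $\sigma_v^2=\mathbb E[(v\cdot x)^2\mid S]$. Under Assumption 3:*

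1. $\mathbb P(S)\gtrsim\min\{\rho,1\}$.
2. *$\sigma_v\lesssim1$, $\ \mathbb E[e^{|v\cdot x|/(C\sigma_v)}\mid S]\le2$, and $\mathbb P[|v\cdot x|\ge\sigma_v/2\mid S]\ge c$.*
3. *$\mathbb P[|v\cdot x|\le a\sin\angle(v,w)\mid S]\lesssim a$ for all $a>0$. In particular, $\sigma_v\gtrsim\sin\angle(v,w)$.*

*Proof.* Part 1 follows from the one-dimensional density bound.

Take orthonormal coordinates $(z_1,z_2)$ in a plane containing $v$ and $w$, with $z_1=w\cdot x$. Integrating the planar bound over $|z_1|\le\rho$ and dividing by $\mathbb P(S)$ shows that $z_2$ has conditional density at most $Ce^{-c|z_2|}$. Also $\mathbb E[z_1^2\mid S]\le1$, so $\sigma_v\lesssim1$. The rest of part 2 follows from log-concavity and the Paley–Zygmund inequality.

For each $z_1$, the event in part 3 confines $z_2$ to an interval of length $2a$. Its intersection with $S$ therefore has probability $\lesssim a\min\{\rho,1\}$. ∎

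*Proof of Proposition 5.* Part 1 follows from $\mathbb P[|\theta^*\cdot x|\ge\sigma(S)/2\mid S]\ge c$.

For part 2, Cauchy–Schwarz gives
$$\mathbb E[y\theta^*\cdot x\mid S]\ge\sigma(S)\Big(c-2\sqrt{\nu/\mathbb P(S)}\Big).$$
Now apply Lemma 12(1).

For part 3, the two classifiers disagree on a planar double wedge of angle $a=\angle(\theta,\theta^*)$. On this wedge, $|\theta^*\cdot x|\le a\|z\|$. The excess loss is at most the expectation of $|\mathbb E[y\mid x]|$ over the wedge, so the planar density bound gives both claims. ∎

Given the past, $x_i$ is drawn from a slab $S_i$ with normal $w_i$. For a seed point, or if $\theta_{i-1}=0$, this slab is $\mathbb R^d$. Write $m_i=\theta^*\cdot x_i$ and $\sigma_i=\sigma(S_i)$, and let $\mathbb E_i$ denote expectation given the first $i-1$ labeled points. Thus $\sigma_i=1$ for seed points, and $\sigma_i\gtrsim\delta_{i-1}$ afterwards. A set of steps $I$ is *predictable* if the event $i\in I$ is determined before step $i$.

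**Lemma 13.** *Let $n\ge d$, $\Lambda\ge\log n$ and $X=C\sqrt d\,\Lambda$. Let $I$ be predictable. Under Assumption 3, each statement below holds with probability at least $1-e^{-3\Lambda}$.*

1. *All $\|x_i\|\le X$. For all unit $v$ and $j\le n$,*
$$\sum_{i\le j}|v\cdot x_i|\le\sqrt jX+C(j+\Lambda).$$
*Every set $B$ of steps satisfies $\|\sum_{i\in B}x_ix_i^\top\|\lesssim d\Lambda^3+|B|\Lambda^2$.*
2. *For every unit $v$, all but $|I|/8+Cd\Lambda$ steps in $I$ satisfy $|v\cdot x_i|\ge c\sin\angle(v,w_i)-X/n$.*
3. $\sum_{i\in I}|m_i|/\sigma_i\lesssim|I|+\Lambda$.

*Proof.* The norm bound follows from Lemma 12(2), applied to each coordinate.

Fix $b\in\{0,\pm1\}^n$ with $j$ nonzero entries, and let $V_t=\sum_{i\le t}b_ix_i$. Let $Y_t=|x_t\cdot V_{t-1}|/\|V_{t-1}\|$, or $0$ if $V_{t-1}=0$. Expanding squares shows that $V^*=\max_t\|V_t\|$ satisfies
$$(V^*)^2\le jX^2+2V^*\sum_{b_t\ne0}Y_t,\qquad\text{so}\qquad V^*\le\sqrt jX+2\sum_{b_t\ne0}Y_t.$$
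Since $\mathbb E_te^{Y_t/C}\le2$, the last sum is at most $C(j+z)$ with probability $1-e^{-z}$.

A union bound over $j$ and the $2^j$ sign patterns on $\{1,\dots,j\}$ gives the displayed bound in part 1. A union bound over at most $(2n)^j$ patterns gives $\sum_{i\in B}|v\cdot x_i|\le\sqrt jX+Cj\Lambda$ whenever $|B|=j$. Hence the $j$-th largest value of $|v\cdot x_i|$ is at most $X/\sqrt j+C\Lambda$. Squaring and summing proves the operator norm bound.

For part 2, fix $v$. By Lemma 12(3), the event $|v\cdot x_i|<c\sin\angle(v,w_i)$ has conditional probability at most $1/16$. If $J$ counts these events in $I$, then $\mathbb E\,e^{J-|I|/8}\le1$. Take a union bound over a $1/n$-net of size at most $(3n)^d$, and use the norm bound.

Part 3 follows in the same way from $\mathbb E_ie^{|m_i|/(C\sigma_i)}\le2$. ∎

### 5.2 Logistic Refits

*Proof of Theorem 6.* Apply Lemma 13 with $\Lambda=\log n$ and $I=\{n_0+1,\dots,n\}$. Since $n_0\gtrsim X^2$, inequality (1) gives
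$$R_{n_0}\le\frac{\|\sum_{i\le n_0}y_ix_i\|^2}{16\lambda}\lesssim\frac{n_0^2}\lambda\lesssim D.$$
Thus $\bar R\lesssim D$, and Lemma 13(1) verifies the hypothesis of Theorem 2. We obtain $R_t\lesssim D$ and, by (3), $\|\theta_t\|\lesssim\sqrt{D/\lambda}$. Every queried slab has half-width $\gtrsim\sqrt{\lambda D}/n$, so Assumption 4 applies to it.

**The edge of $\theta^*$.** Fix $0<\alpha\le c$. By Lemma 12(2),
$$\mathbb E_i\,e^{\psi(\alpha y_im_i)-\psi(0)}=\frac{1+\mathbb E_ie^{-\alpha y_im_i}}2\le\exp\Big(-\frac\alpha2\mathbb E_i[y_im_i]+C\alpha^2\sigma_i^2\Big).$$
The maximal inequality for nonnegative supermartingales now gives, except with probability $n^{-3}$ and for all $t$,
$$G_t(\alpha\theta^*)\ge\sum_{i\le t}\big(2b\alpha\sigma_i^\kappa-C\alpha^2\sigma_i^2\big)-3\Lambda.$$
Here $b>0$ is a constant, and we used $\sigma_i\lesssim1$.

If $\kappa\le2$, put $\epsilon=0$. If $\kappa>2$, take any $\epsilon\in(0,1]$ with $\alpha\le c\epsilon^{\kappa-2}$. In both cases, $C\alpha^2\sigma_i^2\le b\alpha\sigma_i^\kappa$ whenever $\sigma_i\ge\epsilon$. Therefore
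$$G_t(\alpha\theta^*)\ge b\alpha\sum_{i\le t}\sigma_i^\kappa-C\alpha^2\epsilon^2n-3\Lambda.\tag{7}$$

**Part 1.** Combining (7) with (3) gives
$$\sum_{i\le n}\sigma_i^\kappa\lesssim D/\alpha+\alpha(\lambda+n\epsilon^2).$$
For $\kappa\le2$, choose $\alpha=c\sqrt{D/\lambda}$. For $\kappa>2$, choose
$$\epsilon=\max\big\{\sqrt{\lambda/n},\,(D/n)^{1/(2\kappa-2)}\big\},\qquad\alpha=c\epsilon^{\kappa-2}.$$
The right side is then $\lesssim n\epsilon^\kappa$, and the claim is trivial if $\epsilon>1$. Since $\delta_{i-1}\lesssim\sigma_i$, part 1 follows.

**Part 2.** Choose $\alpha=A\sqrt{D/\lambda}$ for a large constant $A$. For $\kappa>2$, choose $\epsilon^2=\min\{1,\lambda/(A^2n)\}$. The lower bounds on $\lambda$ make these choices admissible in (7).

The seed points alone contribute at least $bAD$ to (7). Hence $G_t(\alpha\theta^*)-R_t\ge bAD-CD\ge D$. By (3),
$$\theta^*\cdot\theta_t\gtrsim\sqrt{D/\lambda}\qquad\text{for all }t\ge n_0.$$

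It remains to bound $\delta_n$. We may assume $\lambda\le n$ and $\delta_n\ge C\sqrt{\lambda/n}$. By part 1 and Markov's inequality, all but $n/8$ steps in $I$ have $\delta_{i-1}\le\delta_n/2$. At those steps, $\sin\angle(\theta_n,w_i)\ge\delta_n/2$.

Since $X^2\le\lambda$ and $D$ is a small fraction of $n$, Lemma 13(2) leaves at least $n/4$ steps with $|\theta_n\cdot x_i|\gtrsim\delta_n\sqrt{D/\lambda}$. Then (5) gives
$$D\gtrsim R_n\gtrsim n\min\{1,\delta_n^2D/\lambda\}.$$
The minimum cannot equal $1$, because $n\ge\lambda\ge CD$. Thus $\delta_n^2\lesssim\lambda/n$. ∎

### 5.3 Multiscale Refits

*Proof of Theorem 7.* Constants below do not depend on $K$, which we take sufficiently large. Define
$$\gamma=\frac\lambda n,\qquad\xi=2\mu\Lambda=\frac{2\gamma}K,\qquad W=\Big\lfloor\frac n{10\Lambda}\Big\rfloor,\qquad\Gamma=\frac\lambda{\mu W}\asymp K\Lambda^2.$$
The hypothesis on $n$ says that $\omega(\epsilon)\ge K\Lambda\gamma$. Together with (6), it gives
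$$n\ge K^6\Lambda^8d,\qquad X^2\le\lambda\le\frac n{K\Lambda},\qquad\mu W\gtrsim KX\sqrt n.\tag{8}$$
On $[-n,n]$, we have $|F'|\le\xi\le1$ and hence $F(z)\le\xi|z|$.

**Events.** The *levels* are $a=\epsilon,2\epsilon,4\epsilon,\dots$, ending with the first that exceeds the constant upper bound on all $\sigma_i$. There are at most $1.5\Lambda$ levels. Call a step $i>n_0$ *$a$-good* if $\sigma_i\le a$. The set $I_a$ of the first $W$ such steps is predictable. We assume the conclusions of Lemma 13 for every $I_a$.

Let $\zeta_i=\xi|m_i|-y_im_i$. It is conditionally subexponential at scale $\sigma_i$. Apply Bernstein's martingale inequality to $(\zeta_i-\mathbb E_i\zeta_i)\mathbf 1[\sigma_i\le a]$, with a union bound over levels and time intervals. For all $T<t$, this gives
$$\sum_{T<i\le t}(\zeta_i-\mathbb E_i\zeta_i)\lesssim\sqrt{n\Lambda}\,\max\Big\{\epsilon,\max_{T<i\le t}\sigma_i\Big\}.\tag{9}$$
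All these events hold together with probability at least $1-e^{-\Lambda}$.

**Step 1: the scale of the iterates is stable.** Strong convexity gives $\Delta_t\le X^2/\lambda\le\gamma$. Since $F\ge0$, Lemma 13(1) gives
$$R_{n_0}\le\frac{\|\sum_{i\le n_0}y_ix_i\|^2}{4\lambda}\lesssim\lambda.$$
Also $nr\le\lambda$. By (2), $R_t\le C_0\lambda$ for a constant $C_0$, so $\|\theta_t\|^2\le C_0$. All scores used below therefore lie in $[-n,n]$, and Assumption 4 applies to every queried slab.

Since $\omega(\epsilon)\ge2\xi$, considering $\sigma_i\ge\epsilon$ and $\sigma_i<\epsilon$ separately gives
$$\mathbb E_i\zeta_i\le-\tfrac12\sigma_i\omega(\sigma_i)+\xi\epsilon.\tag{10}$$
Take $A=8C_0/\beta$. The seed points have $\sigma_i=1$, so (9) and (10) give
$$G_t(A\theta^*)\ge-A\sum_{i\le t}\zeta_i\ge A\Big(\frac{\beta\lambda}2-\xi n-C\sqrt{n\Lambda}\Big)\ge2C_0\lambda.$$
By (3), $\theta^*\cdot\theta_t\ge\beta/16$.

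Let $v^\perp$ denote the component of $v$ orthogonal to $\theta^*$. We have shown that $\angle(\theta_t,\theta^*)\asymp\|\theta_t^\perp\|$. The query rule gives $|m_t|\lesssim r+|\theta_{t-1}^\perp\cdot x_t|$. Hence, for $t>n_0$,
$$\|\theta_{t-1}^\perp\|\lesssim\sigma_t\lesssim r+\|\theta_{t-1}^\perp\|,\qquad|m_t|\lesssim r+X\|\theta_{t-1}^\perp\|.\tag{11}$$

**Step 2: good steps supply curvature.** Fix a level $a$ with at least $W+1$ good steps. Define $T=T(a)$ so that $T+1$ is the $(W+1)$-st of them. Write $\|v\|_a=\sum_{i\in I_a}|v\cdot x_i|$. Lemma 13(3) gives $\|\theta^*\|_a\lesssim Wa$. We claim that for every $v$,
$$\|v^\perp\|\lesssim\|v\|_a/W+a\|v\|.\tag{12}$$
This is trivial if $a$ exceeds a small constant. Otherwise, every $w_i$ with $i\in I_a$ is within $30^\circ$ of $\theta^*$. Lemma 13(2) then gives
$$W\|v^\perp\|\lesssim\|v^\perp\|_a\le\|v\|_a+\|v\|\,\|\theta^*\|_a,$$
which proves (12).

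For $t\ge T$, consider the Bregman divergence of $L_t$ between $\theta$ and $\theta+v$, in either order. By the formula for $F''$, it is at least
$$\lambda\|v\|^2+\frac\mu2\sum_{i\in I_a}\frac{(v\cdot x_i)^2}{\tau+|\theta\cdot x_i|+|v\cdot x_i|}.$$
By Cauchy–Schwarz, it is therefore at least
$$\lambda\|v\|^2+\frac\mu4\min\Big\{\|v\|_a,\ \frac{\|v\|_a^2}{W\tau+\|\theta\|_a}\Big\}.\tag{13}$$

**Step 3: the gap remains small.** Let $u=(\theta^*\cdot\theta_T)\theta^*$. Since step $T+1$ is good, $\|\theta_T^\perp\|\lesssim a$. The gap $\Phi_T(u)$ is a Bregman divergence, so
$$\Phi_T(u)\le\lambda\|\theta_T^\perp\|^2+2\xi\sum_{i\le T}|\theta_T^\perp\cdot x_i|\le C_1\lambda a.$$
Here we used Lemma 13(1) and $\xi n\le\lambda$.

We prove by induction that for $T\le t\le n$,
$$\Phi_t(u)+c\sum_{T<i\le t}\sigma_i\omega(\sigma_i)\le(C_1+2)\lambda a.\tag{14}$$
Whenever (14) holds at time $t$, applying (13) with $\theta=u$ gives
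$$\|\theta_t-u\|_a\le W\tau+\|u\|_a+4\Phi_t(u)/\mu\lesssim\Gamma Wa.$$
Together with (12), this yields
$$\|\theta_t\|_a\lesssim\Gamma Wa,\qquad\|\theta_t^\perp\|\lesssim\Gamma a.\tag{15}$$

Now suppose (14) holds before time $t$. By (11) and (15), $\sigma_t\lesssim\Gamma a$. By (11) and (12), every $v$ satisfies
$$|v\cdot x_t|\le X\|v^\perp\|+|m_t|\,\|v\|\lesssim\frac XW\|v\|_a+X\big(a+\|\theta_{t-1}^\perp\|\big)\|v\|.$$

The gain $\Delta_t$ is at most the supremum over $v$ of $2|v\cdot x_t|$ minus expression (13), taken at $\theta=\theta_{t-1}$. We maximize over $\|v\|_a$ and $\|v\|$ separately. For $0\le b\le\mu/4$ and $B>0$,
$$\sup_{z\ge0}\Big[bz-\frac\mu4\min\{z,z^2/B\}\Big]\le\frac{b^2B}\mu.$$
By (8), this applies with $b=CX/W$. Therefore
$$\Delta_t\lesssim\frac{X^2\Gamma a}{\mu W}+\frac{X^2(a+\|\theta_{t-1}^\perp\|)^2}\lambda\lesssim\frac{X^2\lambda a}{(\mu W)^2}\lesssim\frac{\gamma a}{K^2}.$$
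The middle inequality uses $\lambda\ge\mu W$ and $a+\|\theta_{t-1}^\perp\|\lesssim\min\{1,\Gamma a\}$.

Finally, sum (2) from $T+1$ to $t$. Use $\psi(y_iu\cdot x_i)-\psi(0)\le\|u\|\zeta_i$ and $\|u\|\asymp1$, followed by (9) and (10). The left side of (14) is at most
$$C_1\lambda a+nr+C\Big(n\xi\epsilon+\Gamma a\sqrt{n\Lambda}+\frac{\lambda a}{K^2}\Big)\le\Big(C_1+1+\frac CK\Big)\lambda a.$$
For large $K$, this closes the induction.

**Step 4: descent through the levels.** Let $a\ge2\epsilon$. By (14), the number of steps after $T(a)$ with $\sigma_i>a/2$ is at most
$$\frac{C\lambda}{\omega(\epsilon)}\le\frac{Cn}{K\Lambda}<W.$$
Hence $T(a/2)\le T(a)+2W$ whenever the right side is at most $n$. At the top level, $T=n_0+W$. It follows that
$$T(\epsilon)\le n_0+3\Lambda W\le n/2.$$

The first conclusion is now (15) with $a=\epsilon$. If $\omega\equiv\beta$ and $\epsilon=\tau$, then (14) gives $\sum_{i>n/2}\sigma_i\lesssim\lambda\tau=nr$. The second conclusion follows from (11). ∎

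### 5.4 Kernel Logistic Refits

Let $\mathcal B=\{f^*=0\}$. We first record two geometric facts.

**Lemma 14.** *Under Assumption 9:*

1. *For small $h$, there is a subspace $V\subset\mathcal H$ with $\dim V\lesssim h^{1-k}$ such that $\mathrm{dist}(\phi(x),V)^2\lesssim h^{2s-k}+f^*(x)^2$ for all $x$.*
2. *If $r$ and $\|f-f^*\|_{C^1}$ are sufficiently small, then $\mathbb P[|f(x)|\le r]>0$ and*
$$Z(f)-Z(f^*)\lesssim\mathbb E\big[f^*(x)^2\ \big|\ |f(x)|\le r\big].$$

*Proof.* By Sobolev embedding, $\nabla f^*$ is Hölder continuous. Also $|f^*|+\|\nabla f^*\|\gtrsim1$. We can therefore partition the torus into cubes $Q$ of small constant side such that, on each tripled cube $3Q$, either $|f^*|\ge c$ or one fixed partial derivative satisfies $|\partial_jf^*|\ge c$. Following coordinate lines gives
$$\mathrm{vol}\{|f^*|\le z\}\lesssim z,\qquad\mathrm{dist}(x,\mathcal B)\lesssim|f^*(x)|.$$

For part 1, the volume bound shows that $\mathcal B$ meets $O(h^{1-k})$ cells of a grid of side about $h$. On each cell, the Bramble–Hilbert lemma (Brenner and Scott, 2008) gives a bounded linear map $\Pi$ into polynomials of degree less than $s$, with
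$$|f(x)-\Pi f(x)|\lesssim h^{s-k/2}\|f\|_{\mathcal H}.$$
Let $V$ be spanned by the representers of the coefficients of $\Pi f$ on these cells. Then $\mathrm{dist}(\phi(x),V)\lesssim h^{s-k/2}$ on $\mathcal B$. Since $\mathcal H$ embeds in $C^1$, the map $\phi$ is Lipschitz. This proves part 1.

For part 2, $f$ takes both signs, so its band has positive probability. Sign disagreements occur only in cubes of the second kind. Take a line in direction $j$ through a disagreement in such a cube. Within $3Q$, both functions are monotone on this line in the same direction, with slopes of constant order and zeros $z$ and $z^*$.

The integral of $|f^*|$ over the disagreement on this line is $\lesssim|z-z^*|^2$. The band $\{|f|\le r\}$ contains a segment of length $cr$ that starts at $z$ and points away from $z^*$. On that segment, $|f^*|\gtrsim|z-z^*|$. Integrating over lines and summing over cubes gives
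$$Z(f)-Z(f^*)\lesssim\frac1r\int_{|f|\le r}f^*(x)^2\,dx.$$
The same monotonicity gives $\mathrm{vol}\{|f|\le r\}\lesssim r$. The density bounds complete the proof. ∎

*Proof of Theorem 10.* Put
$$b=M^{-1/(2s)},\qquad U=b^{2s'-2s}\in[1,M],\qquad\delta=b^{s'-1-k/2}.$$
We take $M$ large, so that $\delta$ is small, and then take $n$ large. Implicit constants do not depend on $M$ until the final step.

Cauchy–Schwarz on Fourier series gives $\|v\|_{C^1}\lesssim b^{-1-k/2}(\|v\|_{L^2}+b^s\|v\|_{\mathcal H})$. Consequently,
$$M\|v\|_{L^2}^2+\|v\|_{\mathcal H}^2\lesssim U\quad\Longrightarrow\quad\|v\|_{C^1}\lesssim\delta.\tag{16}$$

**The comparator.** Let $q_b$ be the Fourier truncation of $q$ to frequencies at most $1/b$, and let $u=q_bg$. Then $\|q_b-q\|_{L^2}\lesssim b^{s'}$, $\|q_b-q\|_{C^1}\lesssim\delta$ and $\|q_b\|_{H^s}\lesssim b^{s'-s}$. Since $H^s$ is an algebra,
$$M\|u-f^*\|_{L^2}^2+\|u\|_{\mathcal H}^2\lesssim U,\qquad\|u-f^*\|_{C^1}\lesssim\delta,\qquad u=(1+O(\delta))f^*.$$

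**The seed set.** The ball of radius $M$ in $\mathcal H$ is totally bounded in the supremum norm. Apply Hoeffding's inequality on a finite net. With probability at least $1-1/n$, the seed averages of $\psi(yf(x))$ and $f(x)^2$ are within $1/M$ of their expectations throughout this ball.

The ball contains $u$. It also contains $f_{n_0}$, because $\lambda\|f_{n_0}\|_{\mathcal H}^2\le n_0\log2$. Since $f^*$ minimizes the logistic risk pointwise and $\psi''\le1/4$,
$$\Phi_{n_0}(u)\le\lambda\|u\|_{\mathcal H}^2+n_0\Big(\tfrac18\mathbb E(u-f^*)^2+\tfrac2M\Big)\le C_2\lambda U.$$

We also have the implication
$$\Phi_t(u)\le(C_2+1)\lambda U\quad\Longrightarrow\quad\|f_t-f^*\|_{C^1}\lesssim\delta.\tag{17}$$
To see this, let $v=f_t-u$. Since $u$ is bounded, keeping only the regularizer and the seed terms in the Bregman divergence gives
$$\Phi_t(u)\ge\lambda\|v\|_{\mathcal H}^2+c\sum_{i\le n_0}\min\{v(x_i)^2,1\}.$$
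The function $v'=v/\max\{1,\|v\|_\infty\}$ therefore lies in the ball and satisfies the hypothesis of (16). Thus $\|v'\|_{C^1}\le C\delta<1$, which forces $v'=v$ and proves (17).

**The queries.** Let $u_i=u(x_i)$ and $\eta_i=\tanh(f^*(x_i)/2)$, the conditional mean of $y_i$. All sums below run over $n_0<i\le t$. Hoeffding's lemma and the maximal inequality give, with probability at least $1-1/n$ and for all $t$,
$$\sum\tfrac12(\eta_i-y_i)u_i\le\tfrac1{40}\sum u_i^2+5\log n.$$

We show by induction that
$$\Phi_t(u)+\tfrac1{40}\sum u_i^2\le(C_2+1)\lambda U.\tag{18}$$
Suppose this holds before time $t$. By (17), the algorithm has not stalled, and $|f^*(x_i)|\lesssim r+\delta$. Hence $\eta_iu_i\ge0.4u_i^2$, and (1) gives
$$\sum\big[\psi(y_iu_i)-\psi(0)\big]\le-\tfrac1{20}\sum u_i^2+5\log n.$$

Each refit changes the scores by $O(1/\lambda)$. All scores along the refit segments are therefore bounded, and $\psi''\gtrsim1$ there. The determinant argument of Theorem 2 gives
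$$\sum\Delta_i\lesssim\log\det\Big(I+\lambda^{-1}\sum\phi(x_i)\phi(x_i)^\top\Big).$$

Take $V$ from Lemma 14 with $h=n^{-1/(2s+k-2)}$. By Fischer's inequality, the determinant is at most the product of the determinants of its blocks on $V$ and $V^\perp$. Bound the first block by its dimension and the second by its trace. This yields
$$\sum\Delta_i\lesssim h^{1-k}\log n+\frac{nh^{2s-k}+\sum u_i^2}\lambda\lesssim\frac\lambda{\log n}+\frac1\lambda\sum u_i^2.$$
Summing (2) now proves (18) for large $n$.

Thus, except with probability $2/n$, all iterates are $C^1$-close to $f^*$ and $\sum_{i>n_0}f^*(x_i)^2\lesssim\lambda U$. Since $f^*$ is bounded, Lemma 14(2) gives
$$\sum_{t=n_0}^{n-1}\mathbb E\big[Z(f_t)-Z(f^*)\big]\lesssim\mathbb E\sum_{i>n_0}f^*(x_i)^2+1\lesssim\lambda U.$$
Divide by $n-n_0\ge n/2$ and absorb the constant $U$. ∎

### 5.5 Lower Bounds

We use Fano's inequality in the following form (Tsybakov, 2009). If $J$ laws each have Kullback–Leibler divergence at most $A$ from a common law, then any test identifies the correct one with average probability at most $(A+\log2)/\log J$. For an adaptive learner, the divergence between transcripts is the sum of the expected divergences of the queried labels.

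*Proof of Theorem 11(1).* Here $x_1,x_2$ denote coordinates. Let $p(z)=\frac12\mathrm{sign}(z)\min\{|z|,1\}^{\kappa-1}$. For small $\epsilon$, choose $16^d$ unit vectors within distance $\epsilon$ of $e_1$, with pairwise distances at least $c\epsilon$.

Put $b=\epsilon\sqrt{2\log(8N)}$. Call $x$ *typical* for $\theta$ if $|(\theta-e_1)\cdot x|\le b$. Define the mean label by
$$\eta_\theta(x)=\begin{cases}p(x_1)&\text{if $x$ is typical and }|x_1|>2b,\\p(\theta\cdot x)&\text{otherwise.}\end{cases}$$
In the first case, $x_1/(\theta\cdot x)\in[2/3,2]$. Hence $\eta_\theta$ has exact exponent $\kappa$ with respect to $\theta$.

Let $\eta'_\theta$ equal $\eta_\theta$ on typical points and $p(x_1)$ elsewhere. All $N$ points are typical with probability at least $3/4$. The transcripts under $\eta_\theta$ and $\eta'_\theta$ are therefore within total variation $1/4$. Moreover,
$$|\eta'_\theta(x)-p(x_1)|\le(3b)^{\kappa-1}\mathbf 1[|x_1|\le2b].$$
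The divergence from the reference model $p(x_1)$ is thus $\lesssim nb^{2\kappa-2}$ for an active learner, and $\lesssim nb^{2\kappa-1}$ for a passive learner.

Choose $b=c(d/n)^{1/(2\kappa-2)}$ in the active case. In the passive case, choose $b=c(d/n)^{1/(2\kappa-1)}$ and $N=n$. By Fano's inequality, $\theta$ is identified with average probability at most $1/4$ under $\eta'_\theta$, and hence at most $1/2$ under $\eta_\theta$. So for some $\theta$, the angular error is $\gtrsim\epsilon$ with probability at least $1/2$. Integrating over the disagreement wedge gives excess loss $\gtrsim\epsilon^\kappa$. This also covers learners that do not output halfspaces, since the excess losses of any classifier under two distinct packing elements sum to $\gtrsim\epsilon^\kappa$.

For the last claim, take $\mathbb E[y\mid x]=p(x_1)(1+\frac12\mathrm{sign}(x_1x_2))$. The population logistic loss is
$$\log2-\tfrac12\theta\cdot\mathbb E[yx]+\mathbb E\log\cosh(\theta\cdot x/2).$$
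Its last term depends only on $\|\theta\|$, so its minimizer is parallel to $\mathbb E[yx]$. But $\mathbb E[yx_2]=\frac12\mathbb E|p(x_1)x_2|>0$, whereas the Bayes direction is $e_1$. ∎

*Proof of Theorem 11(2).* Let $\chi$ be a smooth bump with values in $[0,1]$ that equals $1$ near the origin. Place $J\asymp h^{1-k}$ disjoint copies of width $h$ at points $z_j$ on $\{x_1=0\}$. For $b\in\{\pm1\}^J$, define
$$g_b(x)=\sin(2\pi x_1)+a\sum_jb_j\,\chi\Big(\frac{x-z_j}h\Big),\qquad a=ch^{s-1/2}.$$
The perturbation has squared $H^s$ norm $\lesssim Ja^2h^{k-2s}\lesssim c^2$, so $g_b$ belongs to the class.

If $b_j\ne b'_j$, then $g_b$ and $g_{b'}$ have opposite signs and magnitudes at least $a/2$ on a set of volume $\gtrsim ah^{k-1}$. The Varshamov–Gilbert bound gives $2^{J/8}$ sign vectors at pairwise Hamming distance at least $J/8$. For any two of them, the excess losses of any classifier sum to $\gtrsim a^2$.

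The divergence from the unperturbed model is $\lesssim na^2$ for an active learner and $\lesssim nha^2$ for a passive learner. Fano's inequality gives expected excess loss $\gtrsim a^2$ when this divergence is at most $cJ$. That condition allows $h\asymp n^{-1/(2s+k-2)}$ in the active case and $h\asymp n^{-1/(2s+k-1)}$ in the passive case. Since $a^2\asymp h^{2s-1}$, both bounds follow. ∎
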